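# Lower Bounds for Generating Structured Sparsity with One Hidden Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed sensing describes a signal either by restricting its support or by placing it in the range of a neural network. Kamath, Karmalkar and Price connected the two descriptions with a two-hidden-layer ReLU network that generates the $k$-sparse vectors. We ask which restrictions on the support can be generated exactly with *one* hidden layer, when the input ranges over all of $\mathbb R^d$ and both $d$ and the width are arbitrary.

First, we show that the answer is, up to a constant factor in rank, the real-representable matroids. Every such matroid can be generated. Conversely, every model that can be generated lies inside such a matroid whose rank function is at most 5 times its own. The factor cannot be lowered below 2. As a result, one hidden layer cannot generate $k$-block-sparse vectors with at least $5k-2$ blocks of size at least 5, nor $k$-tree-sparse vectors in $\mathbb R^n$ when $k$ and $n/k$ are large. For models defined by pairwise exclusions we give an exact classification.

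Second, we show that if a product of $m$ one-hidden-layer networks vanishes identically, and no proper subproduct does, then together they depend on only $O(m\log m)$ linear forms. This is optimal up to the logarithm.

## 1 Introduction

Recovering a signal $y\in\mathbb R^n$ from few linear measurements requires an assumption about $y$. In model-based compressed sensing [BCDH10], the assumption concerns its support. A *sparsity model* is a nonempty family $\Delta$ of subsets of $[n]$ that is closed under taking subsets. Its signals and its rank function are

$$\Sigma_\Delta=\{y\in\mathbb R^n \mid \operatorname{supp}(y)\in\Delta\},\qquad r_\Delta(S)=\max\{|F| : F\in\Delta,\ F\subseteq S\}.$$

Besides ordinary sparsity, there are two standard examples. In *$k$-block sparsity*, the coordinates form $N$ blocks of size $b$, and the support meets at most $k$ blocks. In *$k$-tree sparsity*, the coordinates are the nodes of a complete binary tree, and the support lies in a rooted subtree with at most $k$ nodes.

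Bora, Jalal, Price and Dimakis [BJPD17] assume instead that $y$ is near the range of a generative model $G:\mathbb R^d\to\mathbb R^n$. Kamath, Karmalkar and Price [KKP19, KKP20] showed that this includes ordinary sparsity, using a ReLU network with two hidden layers. What does the second layer contribute, and how much of model-based compressed sensing survives without it?

Let $\sigma(u)=\max(u,0)$. We call a map *shallow* if it has the form

$$G(x)=W_2\,\sigma(W_1x+b_1)+b_2,\qquad x\in\mathbb R^d. \tag{1}$$

We call $\Delta$ *shallow* if $\Sigma_\Delta=\operatorname{Im}(G)$ for some such $G$, of any finite width and any latent dimension $d$. A *real matroid* is the family of index sets of linearly independent subfamilies of some real vectors $v_1,\dots,v_n$.

Our main theorem is that every shallow $\Delta$ is contained in a real matroid $M$ with

$$r_\Delta(S)\le r_M(S)\le 5\,r_\Delta(S)\qquad\text{for all }S\subseteq[n]. \tag{2}$$

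Every real matroid is itself shallow, and two hidden layers generate every sparsity model. So the second layer is what allows a generator to move far from a matroid, as block and tree sparsity require. Some very small models already need it. The union of a line and a complementary three-dimensional subspace of $\mathbb R^4$ is not the range of any network (1).

Our second result is a rank bound for identities $f_1\cdots f_m\equiv0$ among shallow functions. It shows that shallow models satisfy the matroid exchange axiom up to a logarithmic factor. It also shows that a shallow generator of the $k$-sparse vectors can use only $O(k\log k)$ latent directions, however large $n>k$ is.

Earlier work on exact expressivity mostly concerns a *given function*. Some piecewise linear functions are not shallow [MB17], and the shallow ones are well understood [DK21, Lin26]. Two hidden layers are now known to compute every continuous piecewise linear function [BHR+26, Zim26], so one hidden layer is the only case left in which depth can restrict a nonlinear range. Lower bounds for functions do not give such a restriction, since a set has infinitely many parametrizations in arbitrarily high dimensions. We know of no earlier result that excludes a sparsity model at every width.

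Our methods come from Sylvester–Gallai theory. We use Kelly's closest-point argument [Cox48], and we adapt the extremal-volume argument of Elkies, Pretorius and Swanepoel [EPS06] to a colored setting. The closest uncolored statement is due to Hansen and to Bonnice and Edelstein [Han65, BE67]: a finite real configuration of rank $2k-1$ has a flat of rank $k$ with exactly $k$ points. It does not suffice here, because all $k$ points may come from one output coordinate. Our second result is analogous to the rank bounds for depth-three arithmetic identities [KS09, SS13].

## 2 Proof overview

The lower bounds all rest on one observation. A shallow function bends along entire hyperplanes, which we call its *kinks*, and it is nonzero at points arbitrarily close to every point of a kink. Two kinks that are not parallel must meet. So if two output coordinates are never nonzero together, further kinks must pass through each such intersection to cause cancellation. This step uses the assumption that the latent space is all of $\mathbb R^d$.

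For a scalar shallow function $f$, let $V(f)$ be the span of the gradients of its affine pieces. Thus $\dim V(f)$ is the number of linear forms on which $f$ depends.

### 2.1 Pairwise exclusions

Suppose that $fg\equiv0$ and neither factor is identically zero. Regard the normals of their kinks as projective points of two colors. We show that every line joining the two colors has three points of each color. This forces all the points onto one line, and gives an exact classification.

**Theorem 2.1.** *Let $\Delta$ be the family of independent sets of a graph on $[n]$. Then $\Delta$ is shallow if and only if no connected component of the graph contains an independent set of size 3.*

For example, the vectors with no two consecutive nonzero entries form a shallow model exactly when $n\le4$.

### 2.2 Shallow models are close to matroids

For a general model, we choose a generic vector $v_i\in V(G_i)$ for each output coordinate and let $M$ be the matroid of these vectors. We must show that if $m$ coordinates have linearly independent normals, then about $m/5$ of them are nonzero at a common point.

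We would like to restrict to a kink of one coordinate and use induction on the others. The difficulty is that their kinks may cancel on this hyperplane, and a bad choice can destroy all of them. We find a good choice by maximizing a volume over bases in which every vector but one has a prescribed color. The unconstrained vector gives a hyperplane on which at most three of the others cancel.

**Theorem 2.2.** *If $\Delta$ is shallow, then there is a real matroid $M\supseteq\Delta$ such that $r_M(S)\le5r_\Delta(S)-3$ for every $S$ with $r_M(S)\geq1$. In particular, (2) holds. The constant 5 in (2) cannot be replaced by any number smaller than 2.*

**Corollary 2.3.**

1. *The $k$-block-sparse model is shallow if $b\le2$. It is not shallow if $b\ge5$ and $N\ge5k-2$. For $k=1$ and $N\ge2$, it is shallow exactly when $b\le2$.*
2. *There is an absolute constant $C$ such that the $k$-tree-sparse model is not shallow if $k\ge C$ and $n\ge Ck$.*

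### 2.3 Vanishing products

Call an identity $f_1\cdots f_m\equiv0$ *minimal* if no proper subproduct vanishes identically. Applying the volume argument with about $\log m$ normals from each factor gives the following.

**Theorem 2.4.** *Every minimal identity $f_1\cdots f_m\equiv0$ among scalar shallow functions on $\mathbb R^d$ satisfies*

$$\dim\big(V(f_1)+\dots+V(f_m)\big)\le 9m\ln m.$$

*For every $m\ge2$ there is a minimal identity in which this dimension is at least $2(m-1)$.*

**Corollary 2.5.**

1. *Let $\Delta$ be shallow and $A,B\in\Delta$, with $|A|=k$. If $|B\setminus A|>9(k+1)\ln(k+1)$, then $A\cup\{j\}\in\Delta$ for some $j\in B\setminus A$.*
2. *If $N>k$ and $b>18\ln(k+1)$, the $k$-block-sparse model is not shallow.*
3. *If $n>k$, a shallow map whose range is exactly the set of $k$-sparse vectors in $\mathbb R^n$ depends on at most $9(k+1)\ln(k+1)$ linear forms.*

We do not know whether the best constant in (2) is 2, or whether the logarithm in Theorem 2.4 can be removed. In particular, block sizes 3 and 4 remain open for $k\ge2$.

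### 2.4 Model-producing generative models

The constructions are the easier half. The first two build on the thin slabs of [KKP20] and the planar sectors of [KKP19].

**Theorem 2.6.**

1. *If $M$ is a real matroid of rank $k$, then $\Sigma_M$ is the range of a shallow map $\mathbb R^{k+1}\to\mathbb R^n$ of width $O(n)$.*
2. *Every nonempty finite union of subspaces of dimension at most 2 is the range of a shallow map on $\mathbb R^2$.*
3. *If all sets in $\Delta$ have size at most $k$, then $\Sigma_\Delta$ is the range of a network on $\mathbb R^{k+1}$ with two hidden layers.*

## 3 Lower bound proofs

In this section we prove all the statements above except Theorem 2.6. That theorem is proved independently in Section 4.

**Notation.** Open sets are understood to be nonempty. Since $\sigma(u)=(u+|u|)/2$, the scalar shallow functions are exactly those of the form

$$f=\ell+\sum_{H}c_H\,|h_H|. \tag{3}$$

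Here $\ell$ and the $h_H$ are affine, the hyperplanes $H=\{h_H=0\}$ are distinct, and all $c_H\neq0$. These hyperplanes are the *kinks* of $f$. Their union is the set on which $f$ is not locally affine. A *normal of $f$* is any nonzero vector perpendicular to one of its kinks. Away from the kinks,

$$\nabla f=\nabla\ell+\sum_H c_H\operatorname{sign}(h_H)\nabla h_H. \tag{4}$$

So every normal lies in $V(f)$, and any two gradients differ by a combination of normals. This gives two cases:

- If $f$ vanishes on an open set, then $V(f)$ is spanned by the normals of $f$.
- Otherwise, $f$ is nonzero on a dense open set.

The function $f$ is constant along $V(f)^\perp$, and its restriction to any affine subspace is shallow.

Suppose $\operatorname{Im}(G)=\Sigma_\Delta$ and $F\in\Delta$. Then $(G_i)_{i\in F}$ maps onto $\mathbb R^F$, so one of its finitely many affine pieces has rank $|F|$. Hence

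$$\text{there are linearly independent vectors } v_i\in V(G_i),\quad i\in F. \tag{5}$$

We use the following form of Rado's theorem [Rad42].

**Theorem 3.1.** *Let $A_1,\dots,A_m$ be finite sets of vectors and $q_1,\dots,q_m$ nonnegative integers. Suppose that $\dim\operatorname{span}\bigcup_{j\in T}A_j\ge\sum_{j\in T}q_j$ for all $T\subseteq[m]$. Then one can choose $q_j$ vectors from each $A_j$ so that the whole list is linearly independent.*

**Two functions.** We begin with the base case of our induction.

**Lemma 3.2.** *Let $f,g$ be scalar shallow functions, neither identically zero, with $fg\equiv0$. Then $V(f)=V(g)$, and this space has dimension at most 2.*

*Proof.* Each function vanishes on an open set. So each has a kink, and $V(f)$ and $V(g)$ are spanned by normals.

Let $H$ be a kink of $f$ and $H'$ a kink of $g$, with nonparallel normals $a$ and $b$. We claim that $\operatorname{span}(a,b)$ contains three pairwise nonparallel normals of $g$.

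Choose $x_0\in H\cap H'$ so that every kink of $f$ or $g$ through $x_0$ contains $H\cap H'$. Choose a vector $y$ parallel to $H$ but not to $H'$. For small $\epsilon>0$, the points $x_\pm=x_0\pm\epsilon y$ lie on $H$ and on no other kink. The kinks separating $x_+$ from $x_-$ are exactly those through $x_0$ other than $H$.

Near each of $x_\pm$, the function $f$ is given by different affine functions on the two sides of $H$. On at least one side it is therefore not identically zero, and on that side $g$ vanishes. Apply (4) to $g$ on these two zero regions and subtract. This gives a linear relation among the normals of the kinks of $g$ through $x_0$, in which $\nabla h_{H'}$ has coefficient $\pm2c_{H'}\ne0$. These normals are pairwise nonparallel and lie in $\operatorname{span}(a,b)$, so there are at least three. This proves the claim. By symmetry, it also holds for the normals of $f$.

Let $A$ and $B$ be the sets of projective points given by the normals of $f$ and $g$, placed in a Euclidean chart that contains them all. Call a line *mixed* if it joins distinct points $a\in A$ and $b\in B$. Every mixed line has at least three points of $A$ and three of $B$. If there is no mixed line, then $A=B$ is a single point and we are done.

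Suppose that some $z\in A\cup B$ lies off some mixed line $L$, and choose such a pair at minimum distance. By symmetry, assume $z\in A$. Two points $b_1,b_2\in B\cap L$ lie on the same closed half-line from the foot of the perpendicular from $z$, with $b_1$ nearer to the foot. The line $zb_2$ is mixed, and its distance from $b_1$ is positive and smaller than $\operatorname{dist}(z,L)$. This is a contradiction. So $A\cup B$ lies on one mixed line, which both $A$ and $B$ span. ∎

*Proof of Theorem 2.1.* Suppose $\operatorname{Im}(G)=\Sigma_\Delta$ with $G$ shallow. No $G_i$ is identically zero, and $G_iG_j\equiv0$ for every edge $ij$. By Lemma 3.2, in a component with at least one edge all the spaces $V(G_i)$ are equal and have dimension at most 2. By (5), independent sets in that component have size at most 2.

Conversely, under the stated condition, Theorem 2.6(2) generates the model of each component. Running these generators on separate inputs generates $\Sigma_\Delta$. ∎

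**Restricting to a kink.** The next lemma describes what a restriction gains and what it preserves.

**Lemma 3.3.** *Let $f,g$ be scalar shallow functions, and let $H$ be a hyperplane with normal $p$.*

1. *If $H$ is a kink of $f$, and some continuous functions are all nonzero at a point of $H$, then they and $f$ are all nonzero at some point of $\mathbb R^d$.*
2. *Let $w$ be a normal of $g$ that is not parallel to $p$. Suppose that every normal of $g$ in $\operatorname{span}(p,w)$ is parallel to $p$ or to $w$. Then the projection of $w$ onto $p^\perp$ is a normal of $g|_H$.*

*Proof.* For (1), the given functions are nonzero on a ball around the point. On that ball $f$ is not affine, so it is not identically zero.

For (2), let $K$ be a kink of $g$ with normal $w$. A different kink $K'$ with $K'\cap H=K\cap H$ would have a normal in $\operatorname{span}(p,w)$ parallel to neither vector. So the term of $K$ in (3) does not cancel on $H$. ∎

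**Choosing the kink.** We now prove the main lemma. The second of its two exchanges is the one used in [EPS06]. The first exchange takes the place of the symmetry between basis vectors used there, which is not available when the vectors have prescribed colors.

**Lemma 3.4.** *Let $f_1,\dots,f_m$ be scalar shallow functions, and let $c:[r]\to[m]$. Suppose that $w_1,\dots,w_r,p$ are linearly independent, that $w_t$ is a normal of $f_{c(t)}$ for each $t$, and that $p$ is a normal of one of the $f_j$.*

*Then there are an index $i$, a kink $H$ of $f_i$, a set $E\subseteq[r]$ with $|E|\le3$, and linearly independent vectors $(u_t)_{t\notin E}$ such that $u_t$ is a normal of $f_{c(t)}|_H$.*

*Proof.* Let $W=\operatorname{span}(w_1,\dots,w_r,p)$. Call an ordered basis of $W$ *admissible* if it satisfies the hypotheses of the lemma with the same map $c$. Its last vector may be a normal of any $f_j$. Up to scaling, there are finitely many admissible bases.

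Choose $\xi\in W$ whose coordinates in every admissible basis are nonzero. Scale each admissible basis so that

$$\xi=w_1+\dots+w_r+p. \tag{6}$$

We also require that, after this scaling, no vector $w_t+p/2$ is a normal of any $f_j$. For a fixed basis, index $t$ and normal direction, a violation is a nontrivial linear condition on $\xi$. So both requirements hold outside finitely many proper subspaces of $W$.

Among the scaled admissible bases, choose $(w_1,\dots,w_r,p)$ whose parallelepiped has the largest volume. Let $E$ be the set of $t$ for which $f_{c(t)}$ has a normal of the form

$$w_t'=w_t+a_tp,\qquad a_t\ne0,$$

and fix one such normal for each $t\in E$.

First, take $t\in E$ and replace $p$ by $w_t'$. The new basis is admissible. Since

$$w_t+p=(1-1/a_t)\,w_t+(1/a_t)\,w_t',$$

its volume after scaling is $|1-1/a_t|$ times the old volume. Maximality gives $|a_t-1|\le|a_t|$, that is, $a_t\ge1/2$. By the choice of $\xi$,

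$$a_t>1/2. \tag{7}$$

Second, return to the maximal basis and replace $w_t$ by $w_t'$ for all $t\in E$ at once. This basis is also admissible, and

$$\xi=\sum_{t\in E}w_t'+\sum_{t\notin E}w_t+\Big(1-\sum_{t\in E}a_t\Big)p.$$

Its volume after scaling is $|1-\sum_{t\in E}a_t|$ times the old volume. Hence

$$\sum_{t\in E}a_t\le2. \tag{8}$$

Together, (7) and (8) give $|E|\le3$.

Let $H$ be a kink with normal $p$ of some $f_i$. For $t\notin E$, let $u_t$ be the projection of $w_t$ onto $p^\perp$. These vectors are independent, and Lemma 3.3(2) shows that they are the required normals. ∎

**Approximation by a matroid.** Iterating Lemma 3.4 makes many functions nonzero at once.

**Lemma 3.5.** *Let $k\ge1$ and $m=5k-2$. If scalar shallow functions $f_1,\dots,f_m$ have linearly independent normals, one from each, then at least $k+1$ of them are nonzero at a common point.*

*Proof.* For $k=1$, suppose that all three pairwise products vanish. Lemma 3.2 then puts the three normals in a plane, a contradiction.

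For $k\ge2$, apply Lemma 3.4 with $r=m-1$ and $c(t)=t$, using the normal of $f_m$ as $p$. The set $[m-1]\setminus(E\cup\{i\})$ has at least $m-5=5(k-1)-2$ elements, and the corresponding restrictions to $H$ have independent normals. By induction, $k$ of them are nonzero at a common point of $H$. Lemma 3.3(1) adds $f_i$. ∎

*Proof of Theorem 2.2.* Let $\operatorname{Im}(G)=\Sigma_\Delta$. For each $F\in\Delta$, the tuples in $\prod_iV(G_i)$ whose entries indexed by $F$ are dependent form an algebraic subset, which is proper by (5). Choose $(v_1,\dots,v_n)$ outside all these subsets, and let $M$ be its matroid. Then $\Delta\subseteq M$.

Let $I\subseteq S$ be independent in $M$, with $|I|=r_M(S)\ge1$. Let $I_1$ consist of the $i\in I$ for which $G_i$ vanishes on an open set, and let $I_0=I\setminus I_1$. Let $k$ be the largest number of functions indexed by $I_1$ that are nonzero at a common point. The functions indexed by $I_0$ are all nonzero on a dense open set, so

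$$r_\Delta(S)\ge k+|I_0|.$$

If $I_1$ is empty, then $1\le|I|\le r_\Delta(S)$, and the bound follows.

Otherwise $k\ge1$, and each $v_i$ with $i\in I_1$ is a combination of normals of $G_i$. Expanding $\bigwedge_{i\in I_1}v_i\neq0$ gives independent normals, one from each of these functions. By Lemma 3.5, $|I_1|\le5k-3$. Therefore

$$|I|\le5k-3+|I_0|\le5r_\Delta(S)-3.$$

For the last assertion, let $\Delta$ be $k$-block sparsity with $b=2$ and $N=2k$. It is shallow, since we can add $k$ copies of the generator in Theorem 2.6(2) on separate inputs. In any real matroid $M\supseteq\Delta$, any $t$ blocks have rank at least $2\min(t,k)\ge t$. Theorem 3.1 gives an independent set $S$ with one element from each block. Then $r_M(S)=2k$ and $r_\Delta(S)=k$. ∎

*Proof of Corollary 2.3.* For $b\le2$, add $k$ copies of the generator in Theorem 2.6(2), as above. The case $k=1$ is Theorem 2.1 for a complete multipartite graph.

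Now let $b\ge5$ and $N\ge5k-2$. Suppose the model is shallow, and take $M$ from Theorem 2.2. Any $t\le5k-2$ blocks have rank at least $b\min(t,k)\ge t$ in $M$. So there is an independent set $S$ with one element from each of $5k-2$ blocks. But $r_\Delta(S)=k$, which contradicts Theorem 2.2.

For trees, assume $k\ge250$ and $n\ge2^{49}k$. Put $m=\lfloor k/5\rfloor$ and $l=\lceil\log_2m\rceil$, with the root at level 0. Since $2^{l+50}<n$, we can choose $m$ nodes at level $l$ and a downward path of 50 nodes starting at each. Let $B_j$ be the last 25 nodes of path $j$.

Given $t\le m$ of the sets $B_j$, take $\lceil t/25\rceil$ of their paths together with all levels above $l$. This is a rooted subtree with at most $2m+2t+50\le k$ nodes, and it contains at least $t$ nodes of the given sets. If the model is shallow, Theorem 3.1 therefore gives a set $S$, with one node in each $B_j$, such that $r_M(S)=m$.

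A rooted subtree that meets $s$ of the $B_j$ has at least $26s$ nodes, so $r_\Delta(S)\le k/26$. Theorem 2.2 now gives $\lfloor k/5\rfloor\le5k/26-3$, which is false. ∎

**Rank of a minimal identity.** We first record a consequence of (3). Suppose that each of the shallow functions $g_1,\dots,g_s$ vanishes on an open set. For generic $\lambda$, no kink cancels in $\sum_j\lambda_jg_j$, and so

$$V\Big(\sum_j\lambda_jg_j\Big)=\sum_jV(g_j). \tag{9}$$

The first step below parallels the proof of Tarsi's lemma on minimally unsatisfiable formulas [AL86].

*Proof of Theorem 2.4.* Put $h(m)=9m\ln m$, and note that $h(s)+h(t)\le h(s+t)$. We use induction on $m$. For $m=1$ we have $f_1\equiv0$, so the dimension is 0.

Let $m\ge2$. By minimality, each $f_j$ vanishes on an open set, so its normals span $V(f_j)$. Write $V_T=\sum_{j\in T}V(f_j)$ and $\rho(T)=\dim V_T$. We first show that

$$\rho([m])\le\rho(T)+h(m-|T|)\qquad\text{for }\emptyset\ne T\subsetneq[m]. \tag{10}$$

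Choose $x$ in the open set where all $f_j$ with $j\in T$ are nonzero, and let $X=x+V_T^\perp$. We may choose $x$ so that distinct kinks $H,H'$ with normals outside $V_T$ have distinct intersections with $X$. Indeed, equal intersections force $h_H-\lambda h_{H'}$ to vanish on $X$, for a scalar $\lambda$ determined by the two gradients. This affine function is not identically zero, so $x$ only has to avoid finitely many hyperplanes. With this choice, every normal of $f_j$ outside $V_T$ projects to a normal of $f_j|_X$.

The functions indexed by $T$ are nonzero constants on $X$. So the product of the others vanishes on $X$. Let $T'\subseteq[m]\setminus T$ index a minimal vanishing subproduct on $X$. By induction, the projection of $V_{T'}$ onto $V_T^\perp$ has dimension at most $h(|T'|)$. That is,

$$\rho(T\cup T')\le\rho(T)+h(|T'|).$$

Repeat with $T\cup T'$ in place of $T$ until all indices are used. Superadditivity of $h$ gives (10).

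Now suppose that $\rho([m])>h(m)$. Let $Q=\lfloor h(m)\rfloor$. Choose nonnegative integers $q_1,\dots,q_m$ with sum $Q$, any two of which differ by at most 1, and write $q(T)=\sum_{j\in T}q_j$.

Fix $T$ of size $t$ with $0<t<m$, and let $\delta=t(m-t)/m\ge1/2$. Then

$$\Big|q(T)-\frac{tQ}m\Big|=\frac1m\Big|\sum_{j\in T,\ j'\notin T}(q_j-q_{j'})\Big|\le\delta.$$

The inequality $\ln(1/y)\ge1-y$ gives

$$\frac tm\,h(m)\ge h(t)+9\delta,\qquad \frac{m-t}m\,h(m)\ge h(m-t)+9\delta.$$

Combining these with (10), we obtain

$$\rho(T)>h(m)-h(m-t)\ge\frac tm\,h(m)+9\delta\ge q(T) \tag{11}$$

and

$$q(T)>\frac tm\,h(m)-1-\delta\ge h(t)+8\delta-1\ge h(t)+3. \tag{12}$$

By (11), the inequality $\rho([m])>Q$, and Theorem 3.1, there are $Q$ independent normals of which $q_j$ are assigned to $f_j$. Since $\rho([m])>Q$, some further normal lies outside their span. Apply Lemma 3.4 to get a kink $H$ of some $f_i$.

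By Lemma 3.3(1), $\prod_{j\ne i}f_j$ vanishes on $H$. Let $T\subseteq[m]\setminus\{i\}$ index a minimal vanishing subproduct on $H$. Lemma 3.4 and (12) give

$$\dim\sum_{j\in T}V(f_j|_H)\ge q(T)-3>h(|T|).$$

This contradicts the induction hypothesis and proves the upper bound.

For the examples, let $G$ be any shallow generator of $k$-block sparsity with $N>k$, and fix $k+1$ blocks. Every coordinate of $G$ vanishes on an open set, namely where $k$ other blocks are nonzero. Let $g_j$ be a generic combination of the coordinates in block $j$. Then $g_1\cdots g_{k+1}\equiv0$. The identity is minimal, because any $k$ blocks take arbitrary values. By (5) and (9),

$$\dim\sum_{j=1}^{k+1}V(g_j)\ge kb. \tag{13}$$

Such a generator exists for $b=2$. Taking $k=m-1$ finishes the proof. ∎

*Proof of Corollary 2.5.* Let $G$ be a shallow generator of the model in question.

For (1), suppose that no such $j$ exists. Then every $G_j$ with $j\in B\setminus A$ vanishes on the open set where $\prod_{i\in A}G_i\ne0$. By (5) and (9), a generic combination $g$ of these $G_j$ has $\dim V(g)\ge|B\setminus A|$. The identity $g\prod_{i\in A}G_i\equiv0$ has a minimal vanishing subproduct, which contains $g$ and has at most $k+1$ factors. This contradicts Theorem 2.4.

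For (2), Theorem 2.4 and (13) give $kb\le9(k+1)\ln(k+1)\le18k\ln(k+1)$.

For (3), let $g$ be a generic combination of $G_{k+1},\dots,G_n$. Then $G_1\cdots G_k\,g\equiv0$, and this identity is minimal because every $k$-sparse vector is attained. By (9), Theorem 2.4 bounds $\dim\sum_{i=1}^nV(G_i)$. ∎

## 4 Generators for sparsity models

We use two shallow gadgets, a zigzag $\psi$ and a tent $\tau$. They are defined in Fact A.1.

*Proof of Theorem 2.6.* For (1), let $v_1,\dots,v_n\in\mathbb R^k$ represent $M$. For each minimal dependent set $C$, fix a nonzero relation $\sum_{i\in C}\lambda_iv_i=0$. Choose $\beta\in\mathbb R^n$ so that, for every such relation,

$$\Big|\sum_{i\in C}\lambda_i\beta_i\Big|\ge2\sum_{i\in C}|\lambda_i|.$$

A large multiple of a generic vector will do. Define

$$u_i=\langle v_i,x\rangle-\beta_it,\qquad G_i(x,t)=\psi(u_i,t).$$

We have $|\sum_{i\in C}\lambda_iu_i|\ge2|t|\sum_{i\in C}|\lambda_i|$. So every minimal dependent set contains an index $i$ with $|u_i|\ge2|t|$, and there $G_i=0$. Hence $\operatorname{Im}(G)\subseteq\Sigma_M$.

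Conversely, let $y$ be supported in a basis $B$ of $M$. Take $t>\|y\|_\infty$ and solve $u_i=y_i$ for $i\in B$. Then $G_i=y_i$ on $B$. For $j\notin B$, the set $B\cup\{j\}$ contains a minimal dependent set, in which only $j$ can satisfy $|u_j|\ge2t$. So $G_j=0$, and $G(x,t)=y$.

For (2), choose a polygonal path $y_0=0,y_1,\dots,y_L=0$ that stays in the union and contains a nonzero point of every ray from the origin in it. In each plane, the path can leave the origin, go around a square centered there, and return. In each line, it goes out and back in both directions. Let $\gamma$ interpolate $\gamma(j)=y_j$ linearly and vanish outside $[0,L]$. The shallow map

$$G(x,t)=\sum_{j=0}^L\tau(x-jt,\,t)\,y_j$$

equals $|t|\,\gamma(x/t)$ for $t\ne0$, and equals 0 for $t=0$. Its range is the given union.

For (3), let $A_1,\dots,A_L$ be $n\times k$ matrices whose column spaces are the coordinate subspaces of the maximal sets in $\Delta$. For $(x,t)\in\mathbb R^k\times\mathbb R$, put $u_s=t-2s\|x\|_1$ and

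$$G(x,t)=\sum_{s=1}^LA_sz^{(s)},\qquad z^{(s)}_j=\tau\big(u_s,\sigma(x_j)\big)-\tau\big(u_s,\sigma(-x_j)\big).$$

The arguments of $\tau$ are linear in the units $\sigma(\pm x_j)$ and $\sigma(\pm t)$, so $G$ has two hidden layers. The vector $z^{(s)}$ is zero unless $|u_s|<\|x\|_1$, which holds for at most one $s$. Hence $\operatorname{Im}(G)\subseteq\Sigma_\Delta$. When $u_s=0$ we have $G(x,t)=A_sx$, so every point of $\Sigma_\Delta$ is attained. ∎

## A Piecewise linear identities

**Fact A.1.** *Define the shallow functions*

$$\psi(u,t)=\sigma(u-2t)-2\sigma(u-t)+2\sigma(u+t)-\sigma(u+2t),$$

$$\tau(u,t)=\tfrac12|u+t|+\tfrac12|u-t|-|u|.$$

*Then $\psi(u,t)=u$ if $|u|\le t$, and $\psi(u,t)=0$ if $|u|\ge2|t|$. Also, $\tau(u,t)=\sigma(|t|-|u|)$.*

*Proof.* For $t\ge0$, the points $-2t,-t,t,2t$ divide the line into five intervals. On these, $\psi$ equals $0$, $-u-2t$, $u$, $2t-u$ and $0$, respectively. For $t<0$, use $\psi(u,-t)=-\psi(u,t)$. The formula for $\tau$ follows from $|u+t|+|u-t|=2\max(|u|,|t|)$. ∎
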